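\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\Covf}{\mathbf{Cov}_{f\ell}}
\newcommand{\Met}{\mathbf{Met}}
\newcommand{\Meti}{\mathbf{Met}^{\mathrm{inj}}}
\newcommand{\f}{\mathbf{F}}
\newcommand{\g}{\mathbf{G}}
\newcommand{\h}{\mathbf{H}}
\newcommand{\fb}{\overline{\mathbf{F}}}
\newcommand{\ml}{\mathbf{ML}}
\newcommand{\slc}{\mathbf{SL}}
\newcommand{\bl}{\mathbf{BL}}
\newcommand{\low}{\mathbf{L}^{\kappa}}
\newcommand{\upp}{\mathbf{U}^{\kappa}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Sharp Constraints for Overlapping Clustering]{Sharp Constraints and a Classification for\\Overlapping Clustering Functors}
\author{Claude}
\date{Autonomous unpublished manuscript}

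\begin{document}

\begin{abstract}
Culbertson, Guralnik, Hansen and Stiller showed that every non-trivial overlapping clustering functor on finite metric spaces lies between maximal linkage and single linkage. We replace these bounds by explicit attained ones, with a strictly finer upper bound for every functor other than single linkage. Our principal result closes the interval completely for excisive functors, those which do not split their own clusters. They form a two-parameter family: apply single linkage at one scale, then maximal linkage to the resulting components at a second. We also show that every non-trivial functor other than single linkage produces $\Theta(3^{n/3})$ clusters on some $n$-point space.
\end{abstract}

\maketitle

\section{Introduction}
One way to choose among the many available clustering methods is to write down the properties a method should have and ask which methods remain. This approach goes back to Jardine and Sibson \cite{js}, who already allowed clusters to overlap, and it drew renewed attention after Kleinberg's impossibility theorem \cite{kleinberg}. Carlsson and M\'emoli \cite{cm-2010,cm-2013} proposed functoriality under non-expansive maps as the basic requirement. For partitions they obtained a complete answer: single linkage is the only non-trivial functor. They also introduced \emph{excisiveness}, which asks that a cluster stay in one piece when the method is applied to it again, and proved it equivalent to representability by a family of test spaces.

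Culbertson, Guralnik, Hansen and Stiller \cite{cghs} replaced partitions by flag covers, in order to escape the chaining of single linkage. Their main theorem states that every non-trivial clustering functor $\f$ satisfies
\begin{equation}\label{eq:old}
\ml_\delta\preceq\f\preceq\slc_\delta .
\end{equation}
Here $\preceq$ is refinement, $\ml$ and $\slc$ are maximal and single linkage, and $\delta$ is the distance beyond which $\f$ separates a two-point space.

Later work has carried these ideas to other settings. Shiebler \cite{shiebler} adapted \eqref{eq:old} to hierarchical methods, and M\'emoli and Pinto \cite{mp} proved an analogue for directed graphs. Culbertson, Guralnik and Stiller \cite{cgs} put the hierarchical methods that act as projections in correspondence with what they call clustering domains, and noted that such methods need not be excisive. Agdur \cite{agdur} extended the equivalence of excisiveness and representability to schemes on graphs and hypergraphs. To our knowledge, the bounds \eqref{eq:old} have not been narrowed, and the excisive functors between them have not been determined.

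This paper does both. First, with no additional hypothesis, we attach to $\f$ a function $\kappa$ recording its behavior on arithmetic progressions, and we give formulas for the finest and coarsest functors with that behavior (Theorem~\ref{thm:reach}). This yields
\[
\ml_\delta\preceq\low\preceq\f\preceq\upp\preceq\slc_\delta ,
\]
where the last inequality is strict unless $\f=\slc_\delta$.

Next we introduce \emph{bridged linkage} $\bl_{\varepsilon,\delta}$, for $0\le\varepsilon\le\delta$. Its clusters are the unions of maximal families of single-linkage components at scale $\varepsilon$ that lie pairwise within distance $\delta$. Let $\varepsilon$ be the scale up to which $\f$ follows arbitrarily long chains. If the clusters of $\f$ are connected at scale $\delta$, then $\f\preceq\bl_{\varepsilon,\delta}$ (Theorem~\ref{thm:connected}). Our principal result (Theorem~\ref{thm:main}) is that
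\[
\f\text{ is excisive}\quad\Longleftrightarrow\quad\f=\bl_{\varepsilon,\delta},
\]
where each of the two thresholds may be strict or non-strict. Thus, for $\delta>0$, the excisive members of the interval \eqref{eq:old} form a single chain from $\bl_{0,\delta}=\ml_\delta$ to $\bl_{\delta,\delta}=\slc_\delta$, although the whole interval has $2^{2^{\aleph_0}}$ members.

Both ends of the interval can then be characterized. Maximal linkage is the only functor that has connected clusters and chains at no positive scale (Corollary~\ref{cor:ml}). Single linkage is the only one with $o(3^{n/3})$ clusters on $n$ points (Theorem~\ref{thm:count}), which strengthens the uniqueness theorem of \cite{cm-2013}. We finish with versions for injective maps and for hierarchical clustering. The only outside result used in the proofs is the Moon--Moser bound on the number of maximal cliques.

\section{Definitions}
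We use the setting of \cite{cghs}. Metric spaces are finite and non-empty, and distinct points may be at distance zero. They form the category $\Met$, whose morphisms are the non-expansive maps, and the category $\Meti$, in which morphisms must also be injective. For non-empty subsets $P,Q$ of a space, $d(P,Q)$ is the least distance from a point of $P$ to a point of $Q$.

A \emph{flag cover} of a finite set is the family of maximal cliques of a reflexive symmetric relation on it. Sets with flag covers form the category $\Covf$, in which a morphism is a map carrying each member of the first cover into a member of the second.

\begin{definition}
A \emph{clustering functor} is a functor $\f\colon\Met\to\Covf$ that is the identity on underlying sets and maps. The members of the cover $\f(X)$ are \emph{clusters}, and two points are \emph{linked} if they share a cluster. We call $\f$ \emph{excisive} if $\f(A)=\{A\}$ for every space $X$ and every $A\in\f(X)$, where $A$ carries the metric induced from $X$.\qed
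\end{definition}

The clusters are the maximal sets of pairwise linked points. A clustering functor is therefore the same thing as a reflexive symmetric relation on each space, preserved by all morphisms, and we specify functors in this way. We write $\f\preceq\g$ if $\f(X)$ refines $\g(X)$ for all $X$, or equivalently if $\g$ links every pair that $\f$ links. The functors $\f\vee\g$ and $\f\wedge\g$ are given by the union and the intersection of the two relations.

To treat strict and non-strict thresholds together, we call an interval $S$ of the form $[0,\delta]$ with $0\le\delta<\infty$, or $[0,\delta)$ with $0<\delta<\infty$, a \emph{scale}. A \emph{chain} is a sequence of points $x_0,\dots,x_n$ with $n\ge0$, and its \emph{steps} are the numbers $d(x_{i-1},x_i)$. It is an \emph{$S$-chain} if all its steps lie in $S$. The \emph{$S$-component} $[x]_S$ consists of the points joined to $x$ by an $S$-chain. A subset is \emph{$S$-connected} if any two of its points are joined by an $S$-chain inside that subset. Maximal linkage $\ml_S$ links $x,y$ when $d(x,y)\in S$, and single linkage $\slc_S$ links them when $[x]_S=[y]_S$.

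A \emph{marked space} $(T,a,b)$ is a space with an ordered pair of points, and it is \emph{linked} if $a$ and $b$ are linked in $T$. Morphisms of marked spaces preserve the marks, so the target of such a morphism is linked whenever its source is. (Marked graphs are used in the same way in \cite{mp}.)

We often present a space as a connected graph with non-negative edge lengths and the shortest-path metric. A map out of such a space is non-expansive as soon as it expands no edge. To glue metric spaces along points, we regard each as a complete graph. We write $\langle t_1,\dots,t_n\rangle$ for the path on $\{0,\dots,n\}$ with these edge lengths, marked at $0$ and $n$. Inside the brackets $t^k$ stands for $k$ copies of $t$, and $\Lambda_t^n=\langle t^n\rangle$.

\begin{definition}
A clustering functor $\f$ is \emph{non-trivial} if it links $\Lambda_t^1$ for some but not all $t\ge0$. In that case its \emph{linking scale} $J$, \emph{chaining scale} $I$ and \emph{reach} $\kappa$ are
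\begin{align*}
J&=\{t\ge0:\Lambda_t^1\text{ is linked}\},\\
I&=\{t\ge0:\Lambda_t^n\text{ is linked for every }n\},\\
\kappa(t)&=\sup\{n\ge0:\Lambda_t^n\text{ is linked}\}\in\{0,1,\dots,\infty\}\qquad(t>0).
\end{align*}
\end{definition}

There are marked morphisms $\Lambda_t^n\to\Lambda_s^m$ for $s\le t$ and $m\le n$, and $\Lambda_0^1\to\Lambda_0^n$ for all $n$. Hence $I\subseteq J$ are indeed scales, and for $t>0$ the space $\Lambda_t^n$ is linked exactly when $n\le\kappa(t)$. The parameter $\delta$ in \eqref{eq:old} is $\sup J$.

\section{Flat Clustering}
We first treat methods that return a single cover. The hierarchical case will follow from this one.

\subsection{Functors on $\Met$}
We begin with the examples that will serve as bounds.

\begin{definition}
For scales $I\subseteq J$, \emph{bridged linkage} $\bl_{I,J}$ links $x$ and $y$ when $d([x]_I,[y]_I)\in J$.\qed
\end{definition}

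In particular $\bl_{\{0\},J}=\ml_J$ and $\bl_{J,J}=\slc_J$.

\begin{theorem}\label{thm:bl}
$\bl_{I,J}$ is an excisive clustering functor with chaining scale $I$ and linking scale $J$.
\end{theorem}
\begin{proof}
Two points are linked exactly when they are joined by a $J$-chain with at most one step outside $I$. Morphisms preserve this condition.

Whether two points are linked depends only on their $I$-components, so a cluster $A$ is a union of $I$-components of $X$. These are also the $I$-components of the subspace $A$, and their mutual distances are unchanged. Thus all points of $A$ are linked in $A$.

Finally, $\Lambda_t^n$ is always linked if $t\in I$, while for $t\notin I$ it is linked exactly when $nt\in J$. Since $J$ is bounded, this identifies both scales.
\end{proof}

For $t>0$ and points $x,y$ of a space, put
\[
\rho_t(x,y)=\min\sum_{i=1}^n\left\lfloor\frac{d(x_{i-1},x_i)}{t}\right\rfloor ,
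\]
the minimum being taken over all chains from $x$ to $y$. This is an integer-valued metric, and $t\rho_t\le d$.

\begin{definition}
A function $\kappa\colon(0,\infty)\to\{0,1,\dots,\infty\}$ is \emph{admissible} if it vanishes for all large $t$ and
\[
\kappa(t)\ge\lfloor s/t\rfloor\,\kappa(s)\qquad\text{whenever }s\ge t>0.
\]
The functor $\low$ links $x,y$ if $d(x,y)=0$ or if, for some $t>0$, they are joined by a chain with at most $\kappa(t)$ steps, each at most $t$. The functor $\upp$ links $x,y$ if $\rho_t(x,y)\le\kappa(t)$ for every $t>0$.\qed
\end{definition}

Both relations are preserved by morphisms, because a morphism does not lengthen the steps of a chain.

\begin{theorem}\label{thm:reach}
Let $\f$ be a non-trivial clustering functor with reach $\kappa$, chaining scale $I$ and linking scale $J$. Then $\kappa$ is admissible and
\[
\ml_J\vee\slc_I\preceq\low\preceq\f\preceq\upp\preceq\slc_J ,
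\]
with $\upp\ne\slc_J$ unless $\f=\slc_J$. Conversely, for every admissible $\kappa$, both $\low$ and $\upp$ are non-trivial and have reach $\kappa$.
\end{theorem}
\begin{proof}
The reach vanishes outside $J$. For $s\ge t$ and $q=\lfloor s/t\rfloor$, the map $i\mapsto qi$ is a marked morphism $\Lambda_s^n\to\Lambda_t^{qn}$. Hence $\kappa$ is admissible.

The first inequality holds because $\kappa\ge1$ on $J\setminus\{0\}$ and $\kappa=\infty$ on $I\setminus\{0\}$. The second holds because $\Lambda_0^1$ is linked and a chain from $x$ to $y$ with $n$ steps, each at most $t$, is a marked morphism $\Lambda_t^n\to(X,x,y)$.

For the third, suppose that $\f$ links $x,y$ in $X$. Fix $t>0$ and let $n=\rho_t(x,y)$. Since $t\rho_t\le d$, the map $z\mapsto\min\{\rho_t(x,z),n\}$ is a marked morphism $(X,x,y)\to\Lambda_t^n$. Thus $n\le\kappa(t)$.

For the fourth, let $x,y$ lie in different $J$-components, and let $t$ be the least distance occurring in $X$ that is not in $J$. Every chain from $x$ to $y$ has a step at least $t$, so $\rho_t(x,y)\ge1>0=\kappa(t)$.

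Now let $\kappa$ be any admissible function. If $x,y$ are joined by a chain of $n\le\kappa(s)$ steps, each at most $s$, then $\rho_t(x,y)\le n\lfloor s/t\rfloor\le\kappa(t)$ for all $t>0$. Hence $\low\preceq\upp$. The functor $\low$ links $\Lambda_0^1$, and it links $\Lambda_t^n$ for $n\le\kappa(t)$. The functor $\upp$ does not link $\Lambda_t^n$ for $n>\kappa(t)$, since there $\rho_t(0,n)=n$. So both are non-trivial with reach $\kappa$.

In particular, if $\upp=\slc_J$ for the reach $\kappa$ of $\f$, then $\kappa=\infty$ on $J\setminus\{0\}$. This gives $I=J$, and so $\f=\slc_J$.
\end{proof}

The map in the third inequality is a weighted form of the familiar retraction of a graph onto a shortest path, which is also used in \cite{mp}. On graphs with equal edge lengths the two new bounds coincide.

\begin{corollary}\label{cor:graph}
Let $X$ be a connected graph with all edges of length $t>0$. A functor with reach $\kappa$ links two vertices of $X$ if and only if they are joined by a path with at most $\kappa(t)$ edges.
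\end{corollary}
\begin{proof}
Here $\rho_t$ counts the edges of a shortest path, so the condition is necessary for $\upp$ to link the vertices. It is sufficient for $\low$ to link them.
\end{proof}

So far we have used only pairs of points. Stronger constraints come from the fact that three pairwise linked points must lie in one cluster. For a scale $K$, consider the following condition on $\f$, which holds whenever all clusters of $\f$ are $K$-connected.
\begin{itemize}
\item[$(C_K)$] In every space, any three pairwise linked points lie in a $K$-connected set of pairwise linked points.
\end{itemize}
Given $K$ and $s>0$, call a marked space $(T,a,b)$ \emph{$s$-split} if there are subsets $P\ni a$ and $Q\ni b$ such that $d(P,Q)\notin K$ and every point outside $P\cup Q$ is at distance at least $s$ from $P\cup Q$.

The next lemma shows that one linked space of this kind forces unlimited chaining. Its proof substitutes a marked space for each edge of a triangle, a standard construction in the theory of graph homomorphisms \cite{hn}.

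\begin{lemma}\label{lem:grow}
If a non-trivial clustering functor satisfies $(C_K)$ and links an $s$-split marked space, then $s$ belongs to its chaining scale.
\end{lemma}
\begin{proof}
Let $(T,a,b)$ be linked and $s$-split by $P,Q$. Put $Z=T\setminus(P\cup Q)$ and $\gamma=d(P,Q)$, so that $\gamma>0$. Form $T^+$ by attaching a new point $b'$ to $b$ with an edge of length $s$, and mark it at $(a,b')$. Form $T^-$ by attaching $a'$ to $a$ in the same way, and mark it at $(a',b)$. Both are $s$-split: add $b'$ to $Q$, or $a'$ to $P$. We claim that at least one of them is linked.

Take three copies $T_{12},T_{13},T_{23}$ of $T$ and glue them into a space $X$, identifying the marks $a,b$ of $T_{ij}$ with points $v_i,v_j$ respectively. Let $Z_{ij}$ be the copy of $Z$ in $T_{ij}$. The three maps $T\to X$ are morphisms, so $v_1,v_2,v_3$ are pairwise linked. Let $A$ be a set containing them as in $(C_K)$.

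We show that $A$ meets $Z_{12}\cup Z_{23}$. Define $g\colon X\to[0,\gamma]$ by
\[
g=\begin{cases}
\min\{\gamma,d_T(\cdot,Q)\}&\text{on }T_{12},\\
\min\{\gamma,d_T(\cdot,P)\}&\text{on }T_{23},\\
\gamma&\text{on }T_{13}.
\end{cases}
\]
The formulas agree at the glued points, where $g(v_1)=g(v_3)=\gamma$ and $g(v_2)=0$. Each formula is non-expansive, and hence so is $g$. If $A$ missed $Z_{12}\cup Z_{23}$, then $g$ would take only the values $0$ and $\gamma$ on $A$. Every chain in $A$ from $v_1$ to $v_2$ would then have a step at least $\gamma\notin K$, contradicting $K$-connectedness.

Suppose $z\in A\cap Z_{23}$. Define $X\to T^+$ by mapping $T_{12}$ and $T_{13}$ identically onto $T$, sending $Z_{23}$ to $b'$, and sending the rest of $T_{23}$ to $b$. This is well defined, with $v_1\mapsto a$ and $v_2,v_3\mapsto b$. It is non-expansive on $T_{23}$ because $d(Z,P\cup Q)\ge s$, so it is a morphism. It carries the linked pair $(v_1,z)$ to $(a,b')$, and therefore $T^+$ is linked.

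Suppose instead $z\in A\cap Z_{12}$. Map $T_{13}$ and $T_{23}$ identically onto $T$, send $Z_{12}$ to $a'$, and send the rest of $T_{12}$ to $a$. This morphism $X\to T^-$ carries the linked pair $(z,v_3)$ to $(a',b)$, so $T^-$ is linked. The claim is proved.

Apply the claim $n$ times. The result is a linked space consisting of $T$ with a path of $i$ edges attached at $a$ and a path of $n-i$ edges attached at $b$, for some $0\le i\le n$. The new edges have length $s$, and the marks are the outer ends of the two paths. Collapsing $T$ to a point gives a marked morphism to $\Lambda_s^n$. So $\Lambda_s^n$ is linked for every $n$.
\end{proof}

\begin{theorem}\label{thm:connected}
Let $\f$ be a non-trivial clustering functor with chaining scale $I$ and linking scale $J$, and let $K\supseteq J$ be a scale. If the clusters of $\f$ are $K$-connected, or merely if $(C_K)$ holds, then
\[
\ml_J\vee\slc_I\preceq\f\preceq\slc_J\wedge\bl_{I,K}.
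\]
For all scales $I\subseteq J\subseteq K$, both bounds themselves have $K$-connected clusters, chaining scale $I$ and linking scale $J$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:reach}, the only inequality to prove is $\f\preceq\bl_{I,K}$. Suppose $\f$ links $(T,a,b)$, but $P=[a]_I$ and $Q=[b]_I$ satisfy $d(P,Q)\notin K$. Some distance in $T$ then lies outside $I$; let $s$ be the least one. Every point outside $P\cup Q$ is at distance at least $s$ from $P\cup Q$, so $(T,a,b)$ is $s$-split. Lemma~\ref{lem:grow} gives $s\in I$, a contradiction.

Write $\g$ and $\h$ for the lower and upper bounds. Their scales are determined by
\[
\ml_J\preceq\g\preceq\h\preceq\slc_J\qquad\text{and}\qquad\slc_I\preceq\g\preceq\h\preceq\bl_{I,K}.
\]
A cluster of $\h$ is a union of $I$-components whose mutual distances lie in $K$, so it is $K$-connected. A cluster of $\g$ contained in one $I$-component equals that component. If a cluster of $\g$ meets several $I$-components, then any two of its points in different components are at a distance in $J$. In either case it is $J$-connected.
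\end{proof}

Since $\bl_{\{0\},K}=\ml_K$, we obtain a characterization of the lower end of \eqref{eq:old}.

\begin{corollary}\label{cor:ml}
Let $\f$ have chaining scale $\{0\}$ and linking scale $J$. If all its clusters are $K$-connected for a scale $K\supseteq J$, then all their diameters lie in $K$. In particular, if its clusters are $J$-connected then $\f=\ml_J$.\qed
\end{corollary}

We can now prove the principal result.

\begin{theorem}\label{thm:main}
Let $\f$ be a non-trivial clustering functor with chaining scale $I$ and linking scale $J$. The following are equivalent.
\begin{enumerate}
\item $\f$ is excisive.
\item In every space, any three pairwise linked points lie in a subspace $A$ with $\f(A)=\{A\}$.
\item $\f=\bl_{I,J}$.
\end{enumerate}
Consequently $(I,J)\mapsto\bl_{I,J}$ is a bijection from pairs of scales $I\subseteq J$ to non-trivial excisive clustering functors.
\end{theorem}
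\begin{proof}
Theorem~\ref{thm:bl} gives $(3)\Rightarrow(1)$ and shows that the last assertion follows from the equivalence. We have $(1)\Rightarrow(2)$ because pairwise linked points lie in a cluster.

Assume (2). If $\f(A)=\{A\}$, then $A$ is $J$-connected by Theorem~\ref{thm:reach}, and its points are pairwise linked in any space containing it. So $(C_J)$ holds, and Theorem~\ref{thm:connected} gives
\begin{equation}\label{eq:upper}
\f\preceq\bl_{I,J}.
\end{equation}

Any pair linked by $\bl_{I,J}$ receives a marked morphism from $\langle e^k,t,e^k\rangle$ for some $e\in I$, $t\in J$ and $k\ge1$. (Repeat points to give the two $I$-chains the same number of steps.) It remains to show that $\f$ links each of these paths. If $t\in I$ or $e=0$, this follows from $\ml_J\vee\slc_I\preceq\f$. So let $e>0$ and $t\notin I$. Increasing $t$ within $J$ only strengthens the assertion, and $J$ is bounded, so we may assume that $2t\notin J$. We prove, for all $n\ge0$, that
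\begin{equation}\label{eq:tail}
\langle e^n,t\rangle\text{ is linked}\quad\Longrightarrow\quad\langle e^n,t,e^k\rangle\text{ is linked}.
\end{equation}

Choose $m$ with $(m-2k)e\ge2t$. Build a space $X$ from two paths $p_0,\dots,p_m$ and $q_0,\dots,q_n$ with edges of length $e$, by joining $q_n$ to both $p_0$ and $p_m$ with edges of length $t$. The hypothesis of \eqref{eq:tail} links $q_0$ to $p_0$ and to $p_m$, and $p_0$ is linked to $p_m$ because $e\in I$. By (2), these three points lie in a subspace $A$ with $\f(A)=\{A\}$.

Suppose that $A$ contains no $p_i$ with $k\le i\le m-k$. Then $A$ is covered by
\[
P=\{p_i:i<k\},\qquad Q=\{p_i:i>m-k\},\qquad W=\{q_0,\dots,q_n\}.
\]
We have $d(W,P\cup Q)\ge t$. Also $d(P,Q)\ge2t$, since a path from $P$ to $Q$ either uses both edges of length $t$ or traverses $p_k,\dots,p_{m-k}$. As $t\notin I$, the $I$-components of $p_0$ and $p_m$ in the subspace $A$ lie in $P$ and $Q$ respectively. Their distance is at least $2t\notin J$. So $\bl_{I,J}$ does not link $p_0,p_m$ in $A$, whereas $\f$ does. This contradicts \eqref{eq:upper}.

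Hence $A$ contains some $p_i$ with $k\le i\le m-k$, and this point is linked to $q_0$ in $X$. The distances from $q_0$ are
\[
d(q_0,q_j)=je,\qquad d(q_0,p_j)=ne+t+e\min\{j,m-j\}.
\]
Regard $\langle e^n,t,e^k\rangle$ as a subset of $[0,\infty)$ starting at $0$. Then
\[
x\longmapsto\min\{d(q_0,x),\,ne+t+ke\}
\]
is a marked morphism $(X,q_0,p_i)\to\langle e^n,t,e^k\rangle$. This proves \eqref{eq:tail}.

Since $t\in J$, the case $n=0$ of \eqref{eq:tail} shows that $\langle t,e^k\rangle$ is linked. By symmetry so is $\langle e^k,t\rangle$. The case $n=k$ now shows that $\langle e^k,t,e^k\rangle$ is linked.
\end{proof}

\begin{remark}
The classification fails under each of the following weaker hypotheses. Fix $\delta>0$.

(a) \emph{Two points in place of three.} For $2\le k<\infty$, the $k$-linkage functor of \cite{cghs} links points joined by a chain of $k$ steps, each at most $\delta$. Such a chain is a single cluster of itself, so (2) holds for pairs. But this functor has chaining scale $\{0\}$ and differs from $\ml_{[0,\delta]}$, so it is not excisive. Since it is generated by $\Lambda_\delta^k$, representability does not imply excisiveness for flag covers, in contrast with \cite{cm-2013,agdur}.

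(b) \emph{Connected clusters.} If $\{0\}\subsetneq I\subsetneq J$, then $\ml_J\vee\slc_I$ has $J$-connected clusters. It differs from $\bl_{I,J}$, because it does not link $\langle e^n,t\rangle$ for $0<e\in I$, $t\in J\setminus I$ and large $n$.

(c) \emph{Functoriality alone.} For $E\subseteq(\delta/2,3\delta/4)$, let $\f_E$ link two points if they are within distance $\delta$, or if for some $s\in E$ they are joined, in either direction, by a two-step chain with steps at most $s$ and $3\delta/2-s$. Its linking scale is $[0,\delta]$. For $r\in(\delta/2,3\delta/4)$, it links $\langle r,3\delta/2-r\rangle$ exactly when $r\in E$. There are only $2^{\aleph_0}$ marked spaces up to isometry, so the interval \eqref{eq:old} has exactly $2^{2^{\aleph_0}}$ members.
\end{remark}

We turn to the upper end of \eqref{eq:old}. Let $N_\f(n)$ be the largest number of clusters that $\f$ produces on an $n$-point space. For single linkage this number is $n$. Moon and Moser \cite{mm} proved that a graph on $n$ vertices has at most $3^{n/3}$ maximal cliques, with equality for the complement of a disjoint union of triangles. We show that every other non-trivial functor realizes their extremal graph with a bounded number of extra points.

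\begin{theorem}\label{thm:count}
Let $\f$ be a non-trivial clustering functor with linking scale $J$. If $\f\ne\slc_J$, then there is a constant $c>0$, depending on $\f$, such that
\[
c\,3^{n/3}\le N_\f(n)\le3^{n/3}\qquad\text{for all }n\ge1.
\]
Moreover, there is no bound on the size of the intersection of two distinct clusters.
\end{theorem}
\begin{proof}
The upper bound is that of \cite{mm}. By Theorem~\ref{thm:reach}, the chaining scale $I$ is smaller than $J$. Choose $t\in J\setminus I$ and put $k=\kappa(t)$, so that $1\le k<\infty$.

For $m\ge2$ we build a connected graph with all edges of length $t$. Its \emph{main vertices} are the pairs $(p,i)$ with $p\in\mathbb{Z}/3k\mathbb{Z}$ and $1\le i\le m$. Those with a given $p$ form \emph{layer} $p$.
\begin{itemize}
\item Join any two vertices in the same layer.
\item If $k\nmid p$, join $(p,i)$ to $(p+1,i)$. If $k\mid p$, join $(p,i)$ to $(p+1,j)$ for all $j\ne i$.
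\item For each pair of layers $p,q$ with $p\not\equiv q\pmod k$, add a path on $k-1$ new vertices, called a \emph{connector}. Join its first vertex to all of layer $p$ and its last vertex to all of layer $q$.
\end{itemize}
There are no connectors if $k=1$. The number $b$ of connector vertices depends only on $k$.

Two main vertices in the same layer, or in layers not congruent modulo $k$, are joined by a path with at most $k$ edges. The remaining pairs have the form $(p,i),(p+k,j)$. A path of $k$ edges through the layers $p,p+1,\dots,p+k$ changes the second coordinate exactly once, and can change it to any other value. So it can join these two vertices exactly when $i\ne j$.

Conversely, suppose a shortest path from $(p,i)$ to $(p+k,j)$ has at most $k$ edges. It cannot enter a connector and return to the same layer, since layers are complete. It cannot cross a connector, since this would use all $k$ edges and end in a layer not congruent to $p$. So it stays among the main vertices, where each edge changes the layer by at most one. It must therefore run through $p,p+1,\dots,p+k$, and $i\ne j$.

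By Corollary~\ref{cor:graph}, two distinct main vertices are unlinked precisely when they lie in the same one of the $km$ triples
\[
\{(p,i),\,(p+k,i),\,(p+2k,i)\}.
\]
Each choice of one vertex from every triple lies in a cluster, and no cluster contains two such choices. So there are at least $3^{km}$ clusters. Two choices that differ in only one triple give distinct clusters with at least $km-1$ common points.

For $n\ge b+6k$, take $m=\lfloor(n-b)/(3k)\rfloor$ and attach leaves to reach exactly $n$ vertices. This does not change distances between main vertices, so $N_\f(n)\ge3^{(n-b)/3-k}$. The finitely many smaller values of $n$ are covered by decreasing $c$.
\end{proof}

It is shown by example in \cite{cghs} that several methods which restrict the size of overlaps, including those of Jardine and Sibson, are not functorial on $\Met$. By Theorem~\ref{thm:count}, this happens for every non-trivial method with bounded overlaps other than single linkage.

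\subsection{Functors on $\Meti$}
A clustering functor on $\Meti$ is defined as before, with links required to be preserved only by injective morphisms. Such a functor can be sensitive to density. The preceding results still bound it from above, and they determine an excisive one on data in which every point is repeated often enough.

Let $X^{(m)}=X\times\{1,\dots,m\}$, with $d((x,i),(y,j))=d(x,y)$. For a clustering functor $\f$ on $\Meti$, let $\fb$ link $x,y\in X$ if $\f$ links $(x,1),(y,1)$ in $X^{(m)}$ for some $m$.

\begin{theorem}
$\fb$ is a clustering functor on $\Met$, and $\f\preceq\fb$. Suppose $\fb$ is non-trivial, with reach $\kappa$, chaining scale $I$ and linking scale $J$. Then $\f\preceq\upp$, and for each $X$ and all sufficiently large $m$,
\[
\f(X^{(m)})=\{A^{(m)}:A\in\fb(X)\}.
\]
If in addition $\f$ is excisive, then $\fb=\bl_{I,J}$.
\end{theorem}
\begin{proof}
Permuting the copies of a point is an isometry of $X^{(m)}$. So for $x\ne y$, whether $(x,i)$ and $(y,j)$ are linked does not depend on $i,j$. Links also persist under the inclusions $X^{(m)}\to X^{(m+1)}$. Every morphism $X\to Y$ lifts to an injective morphism $X^{(m)}\to Y^{(m|X|)}$, and hence preserves the links of $\fb$. Taking $m=1$ gives $\f\preceq\fb$.

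Suppose $\fb$ is non-trivial. Theorem~\ref{thm:reach} gives $\f\preceq\upp$. Since $\fb$ links $\Lambda_0^1$, the functor $\f$ links two distinct points in some space of diameter zero. For large $m$, that space can be embedded among the copies of any point, so any two copies of the same point are linked. As $X$ is finite, for large $m$ the points $(x,i),(y,j)$ are linked by $\f$ exactly when $x,y$ are linked by $\fb$. This is the displayed formula.

If $\f$ is excisive and $A\in\fb(X)$, it follows that $\f(A^{(m)})=\{A^{(m)}\}$ for large $m$. Hence $\fb(A)=\{A\}$, and Theorem~\ref{thm:main} applies to $\fb$.
\end{proof}

\section{Hierarchical Clustering}
A \emph{sieving functor} \cite{cghs} is a family $(\f_t)_{t\ge0}$ of clustering functors, increasing for $\preceq$, such that for each $X$ the cover $\f_t(X)$ is constant on some interval $[t,t+\eta)$ to the right of every $t$ and equals $\{X\}$ for large $t$. As in \cite{cgs}, it is determined by the merge heights
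\[
w_X(x,y)=\min\{t:\f_t\text{ links }x,y\text{ in }X\}.
\]
Call it \emph{excisive} if every $\f_t$ is excisive, and \emph{normalized} if $w=d$ on two-point spaces. Call it \emph{homogeneous} if multiplying a metric by $\lambda>0$ multiplies $w$ by $\lambda$. Let $u(x,y)$ be the single-linkage ultrametric, that is, the least $s$ for which $x,y$ are joined by a $[0,s]$-chain.

For a normalized sieving functor, \eqref{eq:old} says that $u\le w\le d$. For an excisive one we can replace this by a formula.

\begin{theorem}
The normalized excisive sieving functors correspond bijectively to the non-decreasing functions $\psi\colon[0,\infty)\to[0,\infty]$ with $\psi(0)=0$ and $\psi(s)\ge s$ for all $s$, by
\begin{equation}\label{eq:w}
w_X(x,y)=\min_{x',y'\in X}\max\bigl\{\psi(u(x,x')),\;d(x',y'),\;\psi(u(y',y))\bigr\}.
\end{equation}
The homogeneous ones are those with $\psi(s)=cs$ for $s>0$, where $1\le c\le\infty$. Single linkage is the case $c=1$, and maximal linkage is the case $c=\infty$.
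\end{theorem}
\begin{proof}
Let $(\f_t)$ be normalized and excisive. Each $\f_t$ is non-trivial with linking scale $[0,t]$, so Theorem~\ref{thm:main} gives $\f_t=\bl_{I_t,[0,t]}$, where $I_t$ is its chaining scale. Put $\psi(s)=\sup_n w_{\Lambda_s^n}(0,n)$. Then
\begin{equation}\label{eq:It}
I_t=\{s:\psi(s)\le t\}.
\end{equation}
Each $I_t$ is a scale contained in $[0,t]$, so $\psi$ has the stated properties. We have $x'\in[x]_{I_t}$ exactly when $\psi(u(x,x'))\le t$. Hence $\bl_{I_t,[0,t]}$ links $x,y$ exactly when the right side of \eqref{eq:w} is at most $t$.

Conversely, given $\psi$, define scales $I_t\subseteq[0,t]$ by \eqref{eq:It} and put $\f_t=\bl_{I_t,[0,t]}$. Again $\f_t$ links $x,y$ exactly when the right side of \eqref{eq:w} is at most $t$. That quantity is finite, being at most $d(x,y)$, and $X$ has finitely many pairs. So $(\f_t)$ is a sieving functor. By Theorem~\ref{thm:bl} it is normalized and excisive, and it determines the scales $I_t$ and hence $\psi$.

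If the functor is homogeneous, the supremum defining $\psi$ gives $\psi(\lambda s)=\lambda\psi(s)$, so $\psi(s)=\psi(1)s$ for $s>0$. The converse is immediate from \eqref{eq:w}. Finally, $c=1$ gives $I_t=[0,t]$ and $c=\infty$ gives $I_t=\{0\}$.
\end{proof}

\end{document}
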